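\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{rem}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\nodes}{\mathcal{V}}
\newcommand{\nb}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\up}[1]{\overline{#1}}

\begin{document}

\title{A Short Proof of Stability and Corrected Error Bounds for a
Distributed Resilient Interval Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the design theorem of
Khajenejad, Brown and Mart\'inez for distributed state and input interval
observers of bounded-error linear systems under attack, in corrected form.
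The hypotheses are theirs: a rank condition at each agent and collective
positive detectability over neighborhoods. One identity shows both that
the intervals contain the true signals and that the largest error obeys a
scalar contraction. Steady-state bounds follow at once, as does
input-to-state stability with respect to the widths of the noise
intervals. No switched system or spectral argument is needed. Our bounds
contain row sums where the original ones contain spectral radii. We give
an example in which no correct observer meets the original bounds, or is
stable with respect to the realized noise alone. The same example shows
that our bounds are asymptotically sharp.
\end{abstract}

\section{Introduction}

A cyber-physical system under a false data injection attack is driven by a
signal for which neither a bound nor a distribution is available. If the
remaining noise is bounded, one can still ask for intervals that are
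certain to contain the state and the attack. In a sensor network, each
agent must compute such intervals from its own measurements and the
messages of its neighbors.

For a single estimator, Yong \cite{yong} obtained set-valued state and
input estimates by means of a singular value decomposition (SVD) of the
feedthrough matrix. For networks without attacks, Khajenejad, Brown and
Mart\'inez \cite{dio} proposed that neighbors intersect their intervals,
and proved stability under a condition called collective positive
detectability over neighborhoods (CPDN). In \cite{kbm} they combined the
two ideas into the Distributed Simultaneous Input and State Interval
Observer (DSISO). The main result, \cite[Theorem 1]{kbm}, states that under
a rank condition and CPDN, gains found by local convex programs make DSISO
input-to-state stable (ISS), with explicit steady-state error bounds.

The known proof is spread over \cite[Lemmas 1--3]{kbm} and
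\cite[Lemma 2, Theorems 1 and 2]{dio}. After showing that the intervals are
correct, it writes the errors of $N$ agents in $n$ coordinates as a
$2Nn$-dimensional system with state-dependent switching. It dominates this
system by a time-invariant one, constructs a selection matrix that makes
the latter Schur stable, and invokes ISS of stable linear systems. The
error bounds require a further step, in which the comparison system is
solved. The later nonlinear extension \cite{nonlin} halves the dimension by
using interval widths, but keeps the switched comparison system. We know of
no other proof.

\textit{Contributions.} We replace this chain by one induction on the
largest error. We treat the next state and the current attack as a single
vector. Each local error in this vector is a nonnegative combination of
previous errors and noise terms, and intersection takes the smallest of the
local errors. Under the hypotheses of \cite{kbm}, this gives correctness,
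stability and both error bounds together (Theorem~\ref{thm:main}), for all
feasible gains and not only optimal ones.

Our statement departs from the printed one in two places. The spectral
radii in the bounds are replaced by row sums, and the input in the ISS
estimate is the width of the noise intervals instead of the realized noise.
Both changes are needed, because the printed versions are false
(Section~\ref{sec:example}). The spectral radius does control the state
error in a weighted norm, up to an arbitrarily small loss, and the same
induction proves this (Proposition~\ref{prop:weighted}).

The ingredients are classical. The sign-splitting identity that we use is
the one behind \cite[Lemma 1]{efimov}. The use of row sums, and the
observation that the gain program separates by rows, come from the proof of
\cite[Theorem 2]{dio}. Stacking outputs to cancel an unknown input is
standard for delayed observers \cite{sundaram}. Estimating a minimum of
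monotone affine maps in a maximum norm is familiar from dynamic programming
\cite{denardo}, and weighted maximum norms are standard Lyapunov functions
for monotone systems \cite{feyz}. Our contribution is the shorter argument
and the correction of the statement.

\section{Preliminaries}

\textit{Notation.} Inequalities, maxima, minima and absolute values of
vectors and matrices are taken entry by entry. For a matrix $M$, put
$M^+=\max(M,0)$ and $M^-=\max(-M,0)$, so that
\[
M=M^+-M^-,\qquad |M|=M^++M^-.
\]
Row $s$ of $M$ is $M_s$, and $\one$ is a vector of ones; thus
$(|M|\one)_s=\|M_s\|_1$. We write $\|\cdot\|$ for the maximum norm and its
induced matrix norm, $\rho$ for the spectral radius, and $(a,b)$ for the
column vector that stacks $a$ on $b$. Matrix blocks may be empty.

\textit{Graph-theoretic Notions.} The agents form the node set
$\nodes=\{1,\dots,N\}$ of a fixed directed graph. The set $\nb_i$ consists
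of $i$ and the agents from which $i$ receives messages.

\section{Problem Formulation}

\noindent\textbf{\textit{System Assumptions.}} As in \cite{kbm}, the plant
and the measurement of agent $i\in\nodes$ are
\begin{equation}\label{eq:system}
\begin{aligned}
x_{k+1}&=Ax_k+Bw_k+Gd_k,\\
y^i_k&=C^ix_k+D^iv^i_k+H^id_k,
\end{aligned}
\end{equation}
with $x_k\in\real^n$ and $k\ge0$. The matrices are known, and so are bounds
$\lo x_0\le x_0\le\up x_0$, $\lo w\le w_k\le\up w$ and
$\lo v^i\le v^i_k\le\up v^i$. The vector
$\eta^i_{k+1}=(v^i_k,w_k,v^i_{k+1})$ therefore lies between
$\lo\eta^i=(\lo v^i,\lo w,\lo v^i)$ and
$\up\eta^i=(\up v^i,\up w,\up v^i)$. Put
\[
\Delta^i_\eta=\up\eta^i-\lo\eta^i,\qquad
\Delta=\max_i\|\Delta^i_\eta\|.
\]

\noindent\textbf{\textit{Unknown Input Signal Assumptions.}} The attack
$d_k\in\real^{n_p}$ is an arbitrary sequence.

\begin{defn}[Errors and Framers]
Estimates $\lo x^i_k,\up x^i_k,\lo d^i_k,\up d^i_k$ have the errors
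\begin{align*}
\lo e^i_k&=x_k-\lo x^i_k,& \up e^i_k&=\up x^i_k-x_k,\\
\lo\delta^i_k&=d_k-\lo d^i_k,& \up\delta^i_k&=\up d^i_k-d_k.
\end{align*}
Let $e_k=(\lo e^1_k,\up e^1_k,\dots,\lo e^N_k,\up e^N_k)$, and form
$\delta_k$ in the same way. The estimates are \emph{framers} if $e_k\ge0$
and $\delta_k\ge0$ for all $k$, along every admissible trajectory.
\end{defn}

\begin{defn}[Stability]\label{def:iss}
An algorithm that computes framers is \emph{ISS} if there are
$\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that
\[
\|e_k\|+\|\delta_k\|\le\beta(\|e_0\|,k)+\gamma(\Delta)
\]
for all $k$, all initial and noise intervals, and all admissible
trajectories, with the gains of the algorithm held fixed.
\end{defn}

\begin{rem}\label{rem:iss}
In \cite[Definition 2]{dio}, which \cite{kbm} adopts, the argument of
$\gamma$ is written as the size of the realized noise. The proof in
\cite{dio} instead uses the inputs $w_k-\lo w$ and $\up w-w_k$, and likewise
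for $v^i_k$. These add up to the widths, so Definition~\ref{def:iss} is the
notion which that proof addresses. It implies the written estimate with the
largest admissible noise in place of the realized noise. The literal
reading fails in Section~\ref{sec:example}.
\end{rem}

\begin{problem}
Under the hypotheses of \cite[Theorem 1]{kbm}, show directly that DSISO
computes framers and is ISS, and bound its steady-state errors.
\end{problem}

\section{The Distributed Interval Observer}

We first recall the observer. We then state and prove the theorem, and
compare its constants with those of \cite{kbm}.

\subsection{Distributed Input and State Framer}

Take an SVD $H^i=U^i_1S^i(V^i_1)^\top$, where $S^i$ is invertible and
$[U^i_1\ U^i_2]$ and $[V^i_1\ V^i_2]$ are orthogonal. For $t=1,2$ put
\[
z^i_{t,k}=(U^i_t)^\top y^i_k,\quad C^i_t=(U^i_t)^\top C^i,\quad
D^i_t=(U^i_t)^\top D^i.
\]
In one step, agent $i$ uses the data
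$\xi^i_{k+1}=(z^i_{1,k},z^i_{2,k},z^i_{2,k+1})$.

\begin{assumption}\label{ass:rank}
For each $i\in\nodes$, the columns of $C^i_2GV^i_2$ are linearly
independent.
\end{assumption}

Agent $i$ chooses two gains $L^i$ and $\Gamma^i$, of the size of
$(C^i_2)^\top$. Together with the plant, they determine the matrices of
\cite{kbm}, which we stack as
\[
\mathtt M^i=\begin{bmatrix}\mathtt A^i\\ \mathtt A^i_d\end{bmatrix},\quad
\mathtt K^i=\begin{bmatrix}\mathtt L^i\\ \mathtt F^i\end{bmatrix},\quad
\Theta^i=\begin{bmatrix}\Psi^i\\ \Phi^i\end{bmatrix}.
\]
The upper blocks have $n$ rows and the lower blocks have $n_p$ rows.
Appendix~A gives their formulas. The proof needs only the following two
facts.

\begin{lem}[Elimination of the Attack]\label{lem:rep}
Under Assumption~\ref{ass:rank}, for all gains and all $i$, the vector
$u_k=(x_{k+1},d_k)$ satisfies
\begin{equation}\label{eq:rep}
u_k=\mathtt M^ix_k+\mathtt K^i\eta^i_{k+1}+\Theta^i\xi^i_{k+1}.
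\end{equation}
Moreover, with a matrix $\hat A^i$ that does not depend on the gains,
\begin{equation}\label{eq:A}
\mathtt A^i=(I-\Gamma^iC^i_2)\hat A^i-L^iC^i_2.
\end{equation}
\end{lem}
\begin{proof}
The calculation is in Appendix~B.
\end{proof}

DSISO starts from $\lo x^i_0=\lo x_0$ and $\up x^i_0=\up x_0$. Written for
$u_k$, its four steps become two.

\noindent\textbf{\textit{i) Local Update:}} Agent $i$ computes
\begin{equation}\label{eq:local}
\begin{aligned}
\lo u^i_k&=\mathtt M^{i+}\lo x^i_k-\mathtt M^{i-}\up x^i_k
+\mathtt K^{i+}\lo\eta^i-\mathtt K^{i-}\up\eta^i+\Theta^i\xi^i_{k+1},\\
\up u^i_k&=\mathtt M^{i+}\up x^i_k-\mathtt M^{i-}\lo x^i_k
+\mathtt K^{i+}\up\eta^i-\mathtt K^{i-}\lo\eta^i+\Theta^i\xi^i_{k+1}.
\end{aligned}
\end{equation}

\noindent\textbf{\textit{ii) Network Update:}} Agent $i$ sets
\begin{equation}\label{eq:network}
(\lo x^i_{k+1},\lo d^i_k)=\max_{j\in\nb_i}\lo u^j_k,\quad
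(\up x^i_{k+1},\up d^i_k)=\min_{j\in\nb_i}\up u^j_k.
\end{equation}

\subsection{Correctness, Stability and Error Bounds}

\begin{assumption}[CPDN \cite{dio,kbm}]\label{ass:cpdn}
For each $i\in\nodes$ and $s\in\{1,\dots,n\}$, some $\ell\in\nb_i$ has a
choice of gains with $\|\mathtt A^\ell_s\|_1<1$.
\end{assumption}

The gains are designed in two stages. Agent $i$ first takes an optimal
point of the linear program
\begin{equation}\label{eq:lp}
\min_{Z^i,L^i,\Gamma^i}\ \sum_{s,t}Z^i_{st}
\quad\text{s.t.}\quad|\mathtt A^i|\le Z^i,
\end{equation}
which is feasible and bounded below. It records the set $\mathbb J^i$ of
rows $s$ for which $\sum_tZ^i_{st}<1$ at that point
\cite[Algorithm 2, lines 1--2]{kbm}. The gains used in the observer then
come from
\begin{equation}\label{eq:design}
\begin{aligned}
\min_{Z^i,L^i,\Gamma^i}\ &\big\||\mathtt L^i|\Delta^i_\eta\big\|\\
\text{s.t.}\quad&|\mathtt A^i|\le Z^i,\quad
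\textstyle\sum_tZ^i_{st}<1\ \ (s\in\mathbb J^i).
\end{aligned}
\end{equation}
The optimal point taken in \eqref{eq:lp} is feasible for
\eqref{eq:design}. For the gains in use, define
\begin{align*}
q_x&=\max_{i,s}\min_{j\in\nb_i}\|\mathtt A^j_s\|_1,&
b_x&=\max_i\big\||\mathtt L^i|\Delta^i_\eta\big\|,\\
q_d&=\max_{i,s}\min_{j\in\nb_i}\|(\mathtt A^j_d)_s\|_1,&
b_d&=\max_i\big\||\mathtt F^i|\Delta^i_\eta\big\|.
\end{align*}

\begin{thm}[Corrected Design Theorem]\label{thm:main}
Let Assumptions~\ref{ass:rank} and~\ref{ass:cpdn} hold, and let each agent
use the gains of a feasible point of \eqref{eq:design}, for instance a
minimizer. Then $q_x<1$, and DSISO computes framers and is ISS in the sense
of Definition~\ref{def:iss}. For every attack and every $k\ge0$,
\begin{equation}\label{eq:transient}
\begin{aligned}
\|e_k\|&\le q_x^k\|e_0\|+\frac{1-q_x^k}{1-q_x}\,b_x,\\
\|\delta_k\|&\le q_d\|e_k\|+b_d.
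\end{aligned}
\end{equation}
In particular, the steady-state errors satisfy
\begin{equation}\label{eq:steady}
\begin{aligned}
\limsup_{k\to\infty}\|e_k\|&\le\frac{b_x}{1-q_x},\\
\limsup_{k\to\infty}\|\delta_k\|&\le\frac{q_d\,b_x}{1-q_x}+b_d.
\end{aligned}
\end{equation}
\end{thm}

The proof rests on one estimate. Its lower half gives correctness, and its
upper half gives stability.

\begin{lem}[One Step]\label{lem:step}
Let Assumption~\ref{ass:rank} hold. Suppose that, for each $j\in\nodes$,
both $\lo e^j_k$ and $\up e^j_k$ lie between $0$ and a vector $p^j$. Then,
for each $i$, both $(\lo e^i_{k+1},\lo\delta^i_k)$ and
$(\up e^i_{k+1},\up\delta^i_k)$ lie between $0$ and
\[
\min_{j\in\nb_i}\big(|\mathtt M^j|p^j+|\mathtt K^j|\Delta^j_\eta\big).
\]
\end{lem}
\begin{proof}
Subtracting \eqref{eq:rep} from \eqref{eq:local} gives
\begin{align*}
\up u^j_k-u_k={}&\mathtt M^{j+}\up e^j_k+\mathtt M^{j-}\lo e^j_k\\
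&+\mathtt K^{j+}(\up\eta^j-\eta^j_{k+1})
+\mathtt K^{j-}(\eta^j_{k+1}-\lo\eta^j).
\end{align*}
Every factor on the right is nonnegative, and the sum is at most
$|\mathtt M^j|p^j+|\mathtt K^j|\Delta^j_\eta$. By \eqref{eq:network},
$(\up e^i_{k+1},\up\delta^i_k)$ is the minimum of these vectors over
$j\in\nb_i$. The lower errors are likewise the minimum of the vectors
$u_k-\lo u^j_k$, which satisfy the same identity with the superscripts $+$
and $-$ exchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $i$ and $s$, and take $\ell\in\nb_i$ from Assumption~\ref{ass:cpdn}. By
\eqref{eq:A}, each row of $\mathtt A^\ell$ involves only the same row of
the gains. An optimal point of \eqref{eq:lp} therefore minimizes each row
sum of $Z^\ell$ separately, so $s\in\mathbb J^\ell$. The constraints of
\eqref{eq:design} now give $\|\mathtt A^\ell_s\|_1<1$ for the gains in use.
As there are finitely many pairs $(i,s)$, we get $q_x<1$.

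We have $e_0\ge0$. If $e_k\ge0$, then Lemma~\ref{lem:step} with
$p^j=\|e_k\|\one$ gives $e_{k+1}\ge0$, $\delta_k\ge0$ and
\[
\|e_{k+1}\|\le q_x\|e_k\|+b_x,\qquad
\|\delta_k\|\le q_d\|e_k\|+b_d.
\]
By induction, the estimates are framers and \eqref{eq:transient} holds.
Letting $k\to\infty$ gives \eqref{eq:steady}. Finally, $b_x$ and $b_d$ are
at most $\Delta\max_i\|\mathtt K^i\|$, so \eqref{eq:transient} gives ISS
with an exponentially decaying $\beta$ and a linear $\gamma$.
\end{proof}

\subsection{Comparison with the Original Bounds}

The rest of the main text concerns the statement of the theorem and is not
used in its proof. Let $\mathcal A_x$ be block diagonal with the blocks
\[
\begin{bmatrix}\mathtt A^{i+}&\mathtt A^{i-}\\
\mathtt A^{i-}&\mathtt A^{i+}\end{bmatrix},\qquad i\in\nodes,
\]
and form $\mathcal A_d$ in the same way from the $\mathtt A^i_d$. A
\emph{selection matrix} $\mathcal B$ is a $0$--$1$ matrix that acts on
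vectors indexed like $e_k$. It replaces each entry of each agent $i$ by the
corresponding entry of some $j\in\nb_i$, chosen separately for each entry.
With $\rho_*=\rho(\mathcal B\mathcal A_x)$, the steady-state bounds printed
in \cite[Theorem 1]{kbm} are
\begin{equation}\label{eq:printed}
\|e_k\|\le\frac{b_x}{1-\rho_*},\qquad
\|\delta_k\|\le\frac{\rho(\mathcal A_d)\,b_x}{1-\rho_*}+b_d.
\end{equation}

They are derived there from submultiplicativity of norms. That argument
yields $\|\mathcal B\mathcal A_x\|$ and $\|\mathcal A_d\|$, not the spectral
radii; indeed, $\mathcal A_d$ is square only if $n_p=n$. The row of
$\mathcal B\mathcal A_x$ that selects agent $j$ in coordinate $s$ has sum
$\|\mathtt A^j_s\|_1$. Hence
\[
q_x=\min_{\mathcal B}\|\mathcal B\mathcal A_x\|,
\qquad\text{and similarly}\qquad q_d\le\|\mathcal A_d\|.
\]
Thus \eqref{eq:steady} implies \eqref{eq:printed} with norms in place of
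spectral radii, for every $\mathcal B$ with
$\|\mathcal B\mathcal A_x\|<1$.

One can also keep the rate $\rho_*$, up to an arbitrarily small loss, by
changing the norm. For positive vectors $g^i\in\real^n$, put
$\|e\|_g=\max_{i,s}\max(|\lo e^i_s|,|\up e^i_s|)/g^i_s$, where $s$ runs over
the coordinates.

\begin{prop}[Spectral Rate]\label{prop:weighted}
Let Assumption~\ref{ass:rank} hold, and let the gains, a selection matrix
$\mathcal B$ and a number $\lambda$ satisfy $\rho_*<\lambda<1$. Then there
are weights $g^i\ge\one$, independent of the trajectory, such that
\[
\|e_k\|_g\le\lambda^k\|e_0\|_g+\frac{1-\lambda^k}{1-\lambda}\,b_x
\qquad(k\ge0).
\]
One may take $\lambda=\rho_*$ if $\mathcal B\mathcal A_x$ has an entrywise
positive eigenvector for the eigenvalue $\rho_*$.
\end{prop}
\begin{proof}
Appendix~C derives this from Lemma~\ref{lem:step}.
\end{proof}

\section{Example}\label{sec:example}

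Let $N=1$, $n_p=n\ge2$ and $0<a<1$. Let $R$ be the $n\times n$ matrix with
ones just above the diagonal and zeros elsewhere. Consider
\begin{equation}\label{eq:example}
x_{k+1}=aRx_k+w_k,\qquad y_k=d_k-R^\top x_k-v_k,
\end{equation}
with $\lo x_0=\up x_0=0$, $\lo w=\lo v=0$ and $\up w=\up v=\one$. Put
$\sigma=1+a+\dots+a^{n-1}$.

\begin{prop}[Counterexample and Sharpness]\label{prop:example}
System \eqref{eq:example} satisfies Assumptions~\ref{ass:rank}
and~\ref{ass:cpdn}, program \eqref{eq:design} has a minimizer, and
\[
\rho_*=\rho(\mathcal A_d)=0,\quad q_x=a,\quad q_d=b_x=b_d=1.
\]
On the trajectory $w\equiv v\equiv d\equiv0$, the errors of DSISO are
\[
\|e_k\|=\sigma,\qquad\|\delta_k\|=\sigma+1\qquad(k\ge n).
\]
Every deterministic algorithm that computes framers from the measurements
has errors at least this large on that trajectory.
\end{prop}
\begin{proof}
Since $H=I$, we take $U_1=S=V_1=I$, and $U_2$, $V_2$ and the gains are
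empty. Assumption~\ref{ass:rank} holds trivially. Appendix~A gives
$\Psi=0$, $\Phi=I$ and
\[
\mathtt A=aR,\quad\mathtt A_d=R^\top,\quad
\mathtt L=[0\ I\ 0],\quad\mathtt F=[I\ 0\ 0].
\]
So Assumption~\ref{ass:cpdn} holds, and $Z=aR$ solves \eqref{eq:lp} and
\eqref{eq:design}. The only selection matrix is $I$, and $\mathcal A_x$ and
$\mathcal A_d$ are nilpotent. This gives the constants.

When $y\equiv0$, the lower framers vanish and
\[
\up x_{k+1}=aR\up x_k+\one,\qquad\up d_k=R^\top\up x_k+\one.
\]
For $k\ge n$, the largest entry of $\up x_k$ is the first, which is
$\sigma$. The largest entry of $\up d_k$ is the second, which is
$\sigma+1$. These are the errors on the zero trajectory.

The choice $w_k=v_k=\one$ and $d_k=\up d_k$ is also admissible. It produces
$x_k=\up x_k$ and the same measurements $y\equiv0$. Any upper framers
computed from these measurements must therefore be at least $\up x_k$ and
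$\up d_k$.
\end{proof}

Both right-hand sides of \eqref{eq:printed} equal $1$ here, so both printed
bounds fail. For $n=2$ and $a=1/2$, the errors are $3/2$ and $5/2$. The
literal ISS estimate of Remark~\ref{rem:iss} also fails: the initial error
and the realized noise vanish, but $e_k$ does not. On the other hand,
$\sigma\to1/(1-a)$ as $n\to\infty$, so the errors approach both bounds in
\eqref{eq:steady}, although both spectral radii are zero.

\section{Conclusion and Future Work}

Under the rank condition and CPDN, a single one-step estimate shows that
DSISO is correct, is ISS with respect to the noise widths, and has
steady-state errors bounded in terms of row sums. Spectral radii cannot
replace the row sums in these bounds. Program \eqref{eq:design} minimizes
only the numerator of the state bound $b_x/(1-q_x)$, so a natural next step
is a distributed design that minimizes the whole quotient.

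\section*{Appendix}

\subsection*{A. The Observer Matrices}

We drop the agent index in Appendices~A and~B. Since $U_2^\top H=0$, system
\eqref{eq:system} gives
\begin{equation}\label{eq:stack}
\xi_{k+1}=\mathbf Cx_k+\mathbf D\eta_{k+1}+\mathbf Hd_k,
\end{equation}
where
\[
\setlength{\arraycolsep}{2pt}
\mathbf C=\begin{bmatrix}C_1\\C_2\\C_2A\end{bmatrix}\!,\
\mathbf D=\begin{bmatrix}D_1&0&0\\D_2&0&0\\0&C_2B&D_2\end{bmatrix}\!,\
\mathbf H=\begin{bmatrix}SV_1^\top\\0\\C_2G\end{bmatrix}\!.
\]
Put $T=I-\Gamma C_2$ and $W=V_2(C_2GV_2)^\dagger$, where $\dagger$ denotes
the pseudoinverse. The observer matrices are
\begin{gather*}
\Phi=\begin{bmatrix}(I-WC_2G)V_1S^{-1}&0&W\end{bmatrix},\\
\Psi=TG\Phi+\begin{bmatrix}0&L&\Gamma\end{bmatrix},\\
\mathtt A=A-\Psi\mathbf C,\qquad
\mathtt L=\begin{bmatrix}0&B&0\end{bmatrix}-\Psi\mathbf D,\\
\mathtt A_d=-\Phi\mathbf C,\qquad\mathtt F=-\Phi\mathbf D,\qquad
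\hat A=A-G\Phi\mathbf C.
\end{gather*}
In \cite[Appendix B]{kbm} they are specified through successive
substitutions. Collecting the terms of those substitutions gives the
formulas above.

\subsection*{B. Proof of Lemma~\ref{lem:rep}}

Assumption~\ref{ass:rank} gives $(I-WC_2G)V_2=0$. Since
$V_1V_1^\top=I-V_2V_2^\top$, it follows that
\begin{align*}
\Phi\mathbf H&=(I-WC_2G)V_1V_1^\top+WC_2G=I,\\
\Psi\mathbf H&=TG+\Gamma C_2G=G.
\end{align*}
By \eqref{eq:system} and \eqref{eq:stack}, the attack therefore cancels
from both $x_{k+1}-\Psi\xi_{k+1}$ and $d_k-\Phi\xi_{k+1}$. What remains is
$\mathtt Ax_k+\mathtt L\eta_{k+1}$ and
$\mathtt A_dx_k+\mathtt F\eta_{k+1}$, respectively. This is \eqref{eq:rep}.
For \eqref{eq:A}, we compute
\[
\mathtt A=A-TG\Phi\mathbf C-LC_2-\Gamma C_2A=T\hat A-LC_2.
\tag*{\qedsymbol}
\]

\subsection*{C. Proof of Proposition~\ref{prop:weighted}}

Let $P=\mathcal B\mathcal A_x$ and $h=\sum_{t\ge0}(P/\lambda)^t\one$. The
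series converges because $\lambda>\rho_*$, and it satisfies $h\ge\one$ and
$Ph\le\lambda h$. In the case $\lambda=\rho_*$, let $h$ instead be the
positive eigenvector, scaled so that $h\ge\one$. Split $h$ into blocks
$\lo h^i,\up h^i$ like $e_k$, and put $g^i=\min(\lo h^i,\up h^i)$.

Fix $i$ and $s$. One of the two rows of $Ph\le\lambda h$ that belong to
$(i,s)$ has right-hand side $\lambda g^i_s$. If that row selects
$j\in\nb_i$, its left-hand side is at least $(|\mathtt A^j|g^j)_s$. Hence
\[
\min_{j\in\nb_i}|\mathtt A^j|g^j\le\lambda g^i.
\]
If $e_k\ge0$, apply Lemma~\ref{lem:step} with $p^j=\|e_k\|_g\,g^j$. Since
$g^i\ge\one$, it gives $e_{k+1}\ge0$ and
$\|e_{k+1}\|_g\le\lambda\|e_k\|_g+b_x$. Induction completes the proof.
\hfill\qedsymbol

\end{document}
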